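# Near-Optimal Space for Planar k-median Cost Evaluation in Dynamic Streams, at Every Failure Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream of at most $N$ insertions and deletions defines a multiset of points in $\{1,\dots,\Delta\}^2$. Given $k$ centers, we want their $k$-median cost within a factor $1\pm\epsilon$, with failure probability at most $\delta$. We give a linear sketch for this problem that uses

$$k+\min\left\{k^{3/5}\epsilon^{-4/5}\ln^{2/5}(1/\delta),\ k\epsilon^{-4/3}\right\}$$

bits, up to a factor polylogarithmic in $\Delta N/\epsilon$. The case $\delta=0$ is included. It gives a deterministic algorithm with space $\tilde O(k\epsilon^{-4/3})$, improving the $\tilde O(k\epsilon^{-2})$ bound of Indyk and Price.

For $k\ge2$ and polynomially large $\Delta$ and $N$, we prove that every one-pass algorithm needs this much space, up to logarithmic factors. When $\delta<e^{-k}$ the lower bound uses repeated points. Otherwise insertions of distinct points suffice.

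The general sketch is initialized and decoded by exhaustive search. For inverse-polynomial $\delta$, a second version attains the same space with polylogarithmic update time and $\tilde O(k/\epsilon)$ query time.

# Chapter 1. Introduction

## 1.1 Overview: Dynamic Streams and Sketches

In a dynamic geometric stream, points are added and removed one at a time. The algorithm reads the updates once and has too little memory to keep the points. The usual remedy is a *linear sketch*, which stores a few linear functions of the point multiplicities. Its size depends on the accuracy $\epsilon$ and on the failure probability $\delta$. We determine both dependences, up to logarithmic factors, for evaluating planar $k$-median costs.

## 1.2 Clustering: k-median in the Data Stream Model

The cost of a set of centers $Q$ on a multiset $P$ is

$$C(Q,P)=\sum_{p\in P}\min_{q\in Q}\|p-q\|_2 .$$

In *Median Cost Evaluation* [1, 2], a nonempty set $Q$ of at most $k$ centers is presented after the stream. The algorithm must return a value in $(1\pm\epsilon)C(Q,P)$ with probability at least $1-\delta$. The stream and the query do not depend on the algorithm's random bits.

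Throughout, $0<\epsilon\le1/2$ and $0\le\delta\le1/3$. Put $\lambda=\ln(1/\delta)$, with $\lambda=\infty$ when $\delta=0$, and define

$$S(k,\epsilon,\delta)=k+\min\{k^{3/5}\lambda^{2/5}\epsilon^{-4/5},\ k\epsilon^{-4/3}\}.$$

We prove three results in the planar model of Section 1.3.

- **Space (Theorem 4.4.2).** $\tilde O(S(k,\epsilon,\delta))$ bits suffice. Initialization and queries may take exponential time.
- **Time (Theorem 4.5.1).** For $\delta>0$, space $\tilde O(\lambda(k+k^{3/5}\epsilon^{-4/5}))$ suffices with update time $\tilde O(\lambda)$ and query time $\tilde O(\lambda k/\epsilon)$.
- **Lower bound (Theorem 5.1.1).** If $k\ge2$ and the grid side and stream length are at least a fixed polynomial in $k/\epsilon$, then $\Omega(S(k,\epsilon,\delta)/\log^4(k/\epsilon))$ bits are necessary. For $\lambda>k$ the proof uses repeated points.

For example, at constant $\delta$, accuracy $\epsilon=k^{-1/2}$ needs only $\tilde O(k)$ bits.

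## 1.3 Discrete Geometric Space

Points and centers lie in $\{1,\dots,\Delta\}^2$, and $k\le\Delta^2$. The stream has at most $N$ updates, and multiplicities never become negative. Let $L=\log(2\Delta N/\epsilon)$. The notation $\tilde O$ hides powers of $L$, which we do not optimize. Space is counted in bits and includes random seeds and working memory.

Every vector that we sketch has dimension $2^{O(L)}$ and dyadic entries of $O(L)$ bits. Searches over vectors are restricted to this precision.

## 1.4 Outline: Finding the k-median Cost

We interpolate the function $\operatorname{dist}(\cdot,Q)$ bilinearly on nested grids. This writes the cost as a sum of inner products, one per grid. One vector in each product counts points, and the other consists of second differences of the distance function. Away from $Q$, that function is concave up to a small quadratic term, so its second differences are small in total.

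The difficulty is that points close to $Q$ can be very numerous while contributing little cost. In an ordinary sketch they drown out the distant points. We therefore sketch each cell separately and then sketch the list of cell sketches. This lets the decoder exclude $\tilde O(k)$ cells chosen at query time, whatever they contain.

With $\tilde O(kR^2)$ bits, the relative error is $\tilde O(R^{-3/2})$ deterministically. A random correction reduces it to $\tilde O(\sqrt{\lambda/k}\,R^{-5/2})$. Solving for $R$ gives the two terms of the minimum in $S$.

## 1.5 Paper Outline

Chapter 2 collects standard sketching tools, and Chapter 3 reviews earlier algorithms. Chapter 4 proves the upper bounds and Chapter 5 the lower bound. Chapter 6 lists what remains open.

# Chapter 2. Preliminaries

## 2.1 Random Sign Matrices

An unsubscripted norm is Euclidean. A matrix $G$ is *faithful* on a set of vectors if $\frac12\|x\|\le\|Gx\|\le2\|x\|$ for every $x$ in the set.

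Let $\mathcal D(t)$ be the distribution of matrices with $t'=\Theta(t)$ rows and $\Theta(t)$-wise independent entries $\pm1/\sqrt{t'}$. Both constants are sufficiently large, and $t'$ is a power of 4. Such a matrix has a seed of $\tilde O(t)$ bits.

**Fact 2.1.1** ([13, 14]). *For fixed $x,\xi$, for $G\sim\mathcal D(t)$, and for $1\le\mu\le t$,*

$$\Pr\Big[|\langle G\xi,Gx\rangle-\langle\xi,x\rangle|>\tfrac12\sqrt{\mu/t}\,\|\xi\|\|x\|\Big]\le e^{-\mu}.$$

*Moreover, $\langle G\xi,Gx\rangle$ has mean $\langle\xi,x\rangle$ and second moment at most $3\|\xi\|^2\|x\|^2$.*

The tail bound is the Hanson–Wright moment bound of order $\Theta(\mu)$, followed by polarization. Applying it to a $\frac16$-net shows that $G$ is faithful on a fixed $D$-dimensional subspace with probability at least $1-13^De^{-t}$.

Thus, for any $2^{\tilde O(s)}$ subspaces of dimension $\tilde O(s)$, some matrix with $\tilde O(s)$ rows and an $\tilde O(s)$-bit seed is faithful on all of them. For the explicit families used below, such a seed can be found deterministically in space $\tilde O(s)$ by enumerating seeds and subspaces. Indeed, faithfulness on the column span of $V$ means

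$$\tfrac14V^TV\preceq V^TG^TGV\preceq4V^TV.$$

This can be read from the signs of the coefficients of two characteristic polynomials. These are computable in polylogarithmic space [15], with matrix entries recomputed from the seed as needed.

We decode by *nearest candidate*. Let $\mathcal Z$ be a finite set with $G$ faithful on $\mathcal Z-\mathcal Z$. Given $Gz$, choose $\hat z\in\mathcal Z$ minimizing $\|Gz-G\hat z\|$. For every $z^*\in\mathcal Z$,

$$\|\hat z-z^*\|\le2\|G(\hat z-z^*)\|\le4\|G(z-z^*)\|.\tag{2.1}$$

## 2.2 Sparse Recovery and Inner Product Query

Let $\operatorname{tail}_p(x,s)$ be the $\ell_p$ norm of $x$ after its $s$ entries of largest magnitude are removed. Sort the entries by magnitude and split them into consecutive groups of $s$, so that $x=x_0+x_1+\cdots$. Since $\|x_{j+1}\|\le\|x_j\|_1/\sqrt s$,

$$\operatorname{tail}_2(x,s)\le\sum_{j\ge1}\|x_j\|\le\frac{\|x\|_1}{\sqrt s},\qquad
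\operatorname{tail}_2(x,2s)\le\sum_{j\ge2}\|x_j\|\le\frac{\operatorname{tail}_1(x,s)}{\sqrt s}.\tag{2.2}$$

The next lemma combines standard sparse recovery [16, 18, 19] with the known device of removing large entries before estimating an inner product [17].

**Lemma 2.2.1.** *Each of the following is achieved by a linear sketch of $x$ with $\tilde O(s)$ bits.*

*(a) Deterministically, we recover a $2s$-sparse $\hat x$ with $\|x-\hat x\|\le9\operatorname{tail}_1(x,s)/\sqrt s$.*

*(b) For fixed $\xi$ and $1\le\mu\le s$, we estimate $\langle\xi,x\rangle$ within $O(\sqrt{\mu/s})\,\|\xi\|\operatorname{tail}_2(x,s)$, with probability at least $1-2e^{-\mu}$.*

*(c) With update time $\tilde O(1)$, we recover in time $\tilde O(s)$ an $O(s)$-sparse $\hat x$ with $\|x-\hat x\|=O(\operatorname{tail}_2(x,s))$, with high probability. Conditional on $\hat x$, we obtain in time $\tilde O(s+|\operatorname{supp}\xi|)$ an unbiased estimate of $\langle\xi,x\rangle$ with variance at most $2\|\xi\|^2\|x-\hat x\|^2/s$.*

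Here and below, "high probability" means $1-2^{-CL}$ for any prescribed constant $C$.

*Proof.* (a) Take $G$ faithful on all $4s$-sparse vectors, and let $\mathcal Z$ consist of the $2s$-sparse vectors. Apply (2.1) with $z^*=x_0+x_1$. Then use $\|G(x-z^*)\|\le2\sum_{j\ge2}\|x_j\|$ and (2.2).

(b) For a suitable $t=\tilde O(s)$, a matrix from $\mathcal D(t)$ is faithful on $x-x_0$ and on all $2s$-sparse vectors, with probability at least $1-e^{-s}$. By (2.1), the nearest $s$-sparse candidate satisfies $\|x-\hat x\|\le9\operatorname{tail}_2(x,s)$. With an independent $G'\sim\mathcal D(s)$, return

$$\langle\xi,\hat x\rangle+\langle G'\xi,\ G'x-G'\hat x\rangle .$$

Fact 2.1.1 bounds the error.

(c) Within the stated resources, the sketch of [18] lists $O(s)$ indices that include every $j$ with $|x(j)|>\operatorname{tail}_2(x,s)/\sqrt s$. CountSketch [19] estimates each listed entry within $O(\operatorname{tail}_2(x,s)/\sqrt s)$. Both succeed with high probability, and these estimates form $\hat x$. Now use the estimator of (b), taking $G'$ to be one independent CountSketch table with at least $s$ buckets and 4-wise independent signs. Expanding the square gives the variance bound. □

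# Chapter 3. Earlier Streaming Algorithms for k-median

## 3.1 Median Cost Evaluation

Indyk [2] introduced the problem and solved it by counting the points outside balls of increasing radii around $Q$. Shrivastava [1, §4.4] implements these counts in the plane with dyadic ranges and Count-Min sketches. With $\Lambda=\log\Delta+\epsilon^{-1}\log(1/\epsilon)$, the bounds stated there are:

- space $O(k\epsilon^{-2}\lambda\Lambda\log^2(1/\epsilon))$;
- query time $O(k\epsilon^{-1}\lambda\Lambda\log(1/\epsilon))$;
- update time $O(\lambda\Lambda\log(1/\epsilon))$.

This is the result we improve. The conclusion of [1] quotes smaller expressions, which are not derived there.

## 3.2 Coresets and Sparse Recovery

Frahling and Sohler [3] constructed coresets in dynamic streams. Indyk and Price [4, Theorem 4.4] gave a deterministic planar sketch of size $\tilde O(k\epsilon^{-2})$. It recovers the input, in earth mover distance, within $\epsilon$ times the optimal cost, and therefore answers every cost query. Braverman, Frahling, Lang, Sohler and Yang [5] obtained randomized space $k\epsilon^{-2}\operatorname{poly}(d\log\Delta)$ in dimension $d$. Guo et al. [6] handle adaptive streams in space $\tilde O(kd\operatorname{poly}(1/\epsilon))$. The best published bound that we know for planar dynamic streams is $\tilde O(k\epsilon^{-2})$.

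For static data, Cohen, Chechik and Kaplan [7] study per-query guarantees for clustering costs. Small coresets are known on the line [11] and for one center in fixed dimension [12]. The exponent $4/5$ already occurs for additive estimation of a single planar hinge loss under insertions [8, 9], and before that in the approximation of zonoids (see [10]).

## 3.3 Ideas Used from Earlier Work

Our partition by heavy cells follows [3]. The telescoping sum over grids comes from [5], and a version with fractional weights appears in [6]. Applying sparse recovery to grid counts follows [4]. Exact treatment of the linear part of a loss inside each cell is used in [8, 9, 10]. Composing a random matrix with a fixed dictionary is studied in [20]. In the lower bound, we feed the algorithm a sum of many independent inputs, as in the reductions from streaming to sketching in [21, 22].

# Chapter 4. Improved Space and Time Bounds

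## 4.1 Overview

We first solve an abstract problem. The coordinates of a nonnegative vector $y$ are divided into $n$ blocks of equal size, and $y_c$ denotes block $c$. Fix positive integers $K,r$ and put $m=Kr$.

A query gives a set $\mathcal M$ of at most $K$ *excluded* blocks. It also gives a vector $a$ supported on a set $\mathcal L$ of at most $K$ other blocks. We must estimate $\langle a,y\rangle$. The error is expressed through any numbers $A,M$ such that

$$\|a_c\|\le A\ \ \text{for all }c,\qquad\sum_{c\notin\mathcal M}\|y_c\|_1\le M,\qquad\sum_{c\notin\mathcal M}\|y_c\|_1^2\le\frac{M^2}K.\tag{4.1}$$

The decoder need not know $A$ or $M$. The mass of the excluded blocks does not appear in (4.1).

## 4.2 Recovery with Excluded Blocks

For a vector $x$ on one block, put $\|x\|_*=\|x\|+\|x\|_1/\sqrt r$. Call a matrix *good* if it is faithful on all $2r$-sparse vectors of a block. By (2.2), a good matrix $\Phi$ satisfies

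$$\|\Phi x\|\le2\|x\|_*\quad\text{for every }x.\tag{4.2}$$

**Lemma 4.2.1.** *There is a deterministic linear sketch of $\tilde O(m)$ bits from which, given $\mathcal M$, we recover an $m$-sparse vector $u$ with*

$$\sum_{c\notin\mathcal M}\|y_c-u_c\|_*^2=O(M^2/m).$$

*Proof.* Fix a good matrix with $\tilde O(r)$ rows, and let $\Psi$ be the block-diagonal matrix that applies it to every block. Consider the subspaces spanned by $2m$ columns of $\Psi$ together with all output coordinates of $K$ blocks. There are $2^{\tilde O(m)}$ of them, each of dimension $\tilde O(m)$. Fix $G$ faithful on all of them, and store $G\Psi y$.

Call a vector *thin* if it vanishes on $\mathcal M$ and has at most $r$ nonzero entries per block and at most $m$ in total. The candidates are the vectors $\Psi u+w$, where $u$ is thin and $w$ is supported on the output coordinates of $\mathcal M$. Return the $u$ of a nearest candidate.

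For the analysis, set $\tau_c=\max\{M/m,\|y_c\|_1/r\}$. Outside $\mathcal M$, write $y=u^*+v$, where $u^*$ keeps the entries that exceed the threshold $\tau_c$ of their block. Set both vectors to zero on $\mathcal M$. Then $u^*$ is thin.

If $M=0$ then $v=0$. Otherwise, dividing each entry of $v$ by its threshold gives a point of the polytope

$$\Big\{x:\ 0\le x(j)\le1,\quad\sum_{j\in c}x(j)\le r\ \text{ for all }c\notin\mathcal M,\quad\sum_jx(j)\le m\Big\}.$$

The constraint sets form a laminar family, so the vertices are integral. Hence $v$ is a convex combination of thin vectors $v'$ whose entries in block $c$ lie in $\{0,\tau_c\}$. By (4.1), each of these satisfies

$$\|v'\|^2\le m(M/m)^2+\sum_{c\notin\mathcal M}r(\|y_c\|_1/r)^2\le2M^2/m,$$

and also $\|G\Psi v'\|\le4\|v'\|$. By convexity, both $\|v\|$ and $\|G\Psi v\|$ are $O(M/\sqrt m)$.

The vector $\Psi(y-v)$ is a candidate. Apply (2.1) and restrict to the blocks outside $\mathcal M$. This gives

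$$\|u-u^*\|\le2\|\Psi(u-u^*)\|\le8\|G\Psi v\|=O(M/\sqrt m).$$

Finally, $u_c-u_c^*$ is $2r$-sparse, so for $c\notin\mathcal M$,

$$\|y_c-u_c\|_*\le\|v_c\|+\|y_c\|_1/\sqrt r+(1+\sqrt2)\|u_c-u^*_c\|.$$

Square, sum over $c$, and use (4.1). □

## 4.3 Inner Product Query with Excluded Blocks

**Theorem 4.3.1.** *Under (4.1), linear sketches of $\tilde O(m)$ bits estimate $\langle a,y\rangle$ in each of the following ways.*

*(a) Deterministically, with error $O(AM\sqrt{K/m})$.*

*(b) For $1\le\mu\le m$, with error $O(AM\sqrt{\mu K}/m)$ and failure probability at most $5e^{-\mu}$.*

*(c) With update time $\tilde O(1)$ and query time $\tilde O(m+|\operatorname{supp}a|)$. Conditional on an event of high probability, this estimate is unbiased with standard deviation $O(AM\sqrt K/m)$.*

*Proof.* Take $u$ from Lemma 4.2.1. Put $e=y-u$, $E_c=\|e_c\|_*$ and $E^2=\sum_{c\notin\mathcal M}E_c^2=O(M^2/m)$. None of these quantities is random.

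**(a)** Return $\langle a,u\rangle$. By Cauchy–Schwarz the error is at most $A\sqrt K\,E$.

**(b)** It suffices to estimate $\langle a,e\rangle$ within $O(AE\sqrt{\mu/r})$, because $m=Kr$.

*The sketch.* Let $\eta=e^{-r}/(nK)$. Choose $t=\tilde O(r)$ so that $e^{-t}\le\eta$ and a matrix from $\mathcal D(t)$ is good with probability at least $1-\eta$. Give each block a matrix $\Phi_c\sim\mathcal D(t)$ with $t'$ rows. Make the seeds of these matrices $K$-wise independent, which takes $\tilde O(Kr)$ bits.

Apply an independent sketch from Lemma 2.2.1(b), with $s=2Kt'\ge m$, to the concatenation $(\Phi_cy_c)_c$. By linearity, the decoder obtains the sketch of $z=(\Phi_ce_c)_c$.

*The query.* Call $c\in\mathcal L$ *accepted* if $\Phi_c$ is good and $\|\Phi_ca_c\|\le2\|a_c\|$. The decoder can test this, and a block is rejected with probability at most $2\eta$. Put $\xi_c=\Phi_ca_c$ on accepted blocks and $\xi_c=0$ elsewhere. We estimate $\langle a,e\rangle$ by the outer sketch's estimate of $\langle\xi,z\rangle$.

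*Error of the outer sketch.* By $K$-wise independence, the probability that $K$ or more matrices are not good is at most $(n\eta)^K\le e^{-m}$. Suppose this does not happen. Removing those blocks and the blocks of $\mathcal M$, we get $\operatorname{tail}_2(z,s)\le2E$ from (4.2). Also $\|\xi\|\le2A\sqrt K$. So, except with probability $2e^{-\mu}$, the outer error is

$$O\big(\sqrt{\mu/s}\cdot A\sqrt K\cdot E\big)=O(AE\sqrt{\mu/r}).$$

*Error of the inner sketches.* The variables $X_c=\langle\xi_c,z_c\rangle-\langle a_c,e_c\rangle$, for $c\in\mathcal L$, are independent. By (4.2) and the acceptance rule, $|X_c|\le5AE_c$ always. For every $\nu\ge1$,

$$\Pr\big[|X_c|>5AE_c\sqrt{\nu/r}\big]\le3e^{-\nu}.$$

For $\nu\le r$ this follows from Fact 2.1.1 and $2\eta\le2e^{-\nu}$. For $\nu>r$ the event is empty. Thus $X_c$ is sub-Gaussian with parameter $O(AE_c/\sqrt r)$. Hoeffding's inequality for sub-Gaussian variables gives

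$$\Big|\sum_c(X_c-\mathbb EX_c)\Big|=O(AE\sqrt{\mu/r})$$

except with probability $2e^{-\mu}$.

Bias arises only from rejection. By Cauchy–Schwarz and the second moment in Fact 2.1.1,

$$|\mathbb EX_c|=\big|\mathbb E[\langle\Phi_ca_c,\Phi_ce_c\rangle\mathbf 1_{c\text{ rejected}}]\big|\le\sqrt{6\eta}\,AE_c .$$

These terms sum to at most $\sqrt{6\eta K}\,AE=O(AE/\sqrt r)$. The three failure probabilities sum to at most $5e^{-\mu}$.

**(c)** This part uses a different sketch. In each of $O(L)$ independent repetitions, hash the blocks pairwise independently into $\Theta(K)$ buckets, at least $8K$ of them. Each bucket stores its total mass. It also stores an independent sketch from Lemma 2.2.1(c), with $s=r$, of the restriction of $y$ to its blocks.

Fix $c\in\mathcal L$. In one repetition, $c$ is separated from all other blocks of $\mathcal M\cup\mathcal L$ with probability at least $3/4$. By Markov's inequality, the other non-excluded blocks in its bucket have mass at most $M/K$ with probability at least $7/8$.

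Among the repetitions that separate $c$, choose one in which its bucket is lightest. With high probability, every chosen bucket has mass at most $\|y_c\|_1+M/K$, and sparse recovery succeeds in it. Query that bucket with $a_c$, and add the answers over $c\in\mathcal L$.

Different blocks use different buckets, so their errors are conditionally independent. By (2.2), the variance of the sum is

$$O\Big(\frac{A^2}{r^2}\sum_{c\in\mathcal L}(\|y_c\|_1+M/K)^2\Big)=O\Big(\frac{A^2M^2}{Kr^2}\Big)=O\Big(\frac{A^2M^2K}{m^2}\Big).\qquad\square$$

## 4.4 Median Cost Evaluation

Write $f=\operatorname{dist}(\cdot,Q)$ and $W=C(Q,P)$. Let $H$ be the least integer with $2^H>\Delta$. A *cell of level $h$* is a half-open dyadic square of side $2^h$ inside the root $[0,2^H)^2$. Let $n(c)$ be the number of points of $P$ in cell $c$.

For a corner $w$ of a cell $d$, let $\beta_{d,w}$ be the bilinear function that equals 1 at $w$ and 0 at the other three corners. Define the interpolant $I_if=\sum_wf(w)\beta_{d,w}$ on each level-$i$ cell $d$. It is continuous on the closed root square. For level-$i$ cells $d$, put

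$$y^{(i)}(d,w)=\sum_{p\in P\cap d}\beta_{d,w}(p),\qquad a^{(i)}(d,w)=f(w)-I_{i+1}f(w).$$

The vector $y^{(i)}$ is nonnegative and does not depend on $Q$. An update changes at most four of its entries. Its restriction $y^{(i)}_c$ to a cell $c$ of level at least $i$ has mass $n(c)$.

We have $I_0f=f$ at integer points, and $I_if-I_{i+1}f$ is bilinear on each level-$i$ cell. Therefore

$$W=\sum_wf(w)\,y^{(H)}(\text{root},w)+\sum_{i=0}^{H-1}\langle a^{(i)},y^{(i)}\rangle.\tag{4.3}$$

Four counters give the first sum exactly.

Call a level-$h$ cell *far* if its closure is at distance at least $2^h$ from $Q$, and *near* otherwise. Each level has at most $9k$ near cells. The far cells of level $h$ hold at most $W/2^h$ points in total.

**Lemma 4.4.1.** *Let $c$ be a far cell of level $h\ge i$. Then $\|a^{(i)}_c\|_\infty\le2^{i+1}$ and $\|a^{(i)}_c\|_1=O(2^h)$. In particular, $\|a^{(i)}_c\|^2=O(2^{h+i})$.*

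*Proof.* The value $I_{i+1}f(w)$ is an average of values of $f$ at distance at most $\sqrt2\cdot2^i$ from $w$. Since $f$ is 1-Lipschitz, the first bound follows. This also settles the case $h=i$.

Let $h>i$. Write $D_1,D_2$ for the horizontal and vertical centered second differences with step $2^i$. The coefficient at $w$ is zero if $w$ is a corner of a level-$(i+1)$ cell. It is $-\frac12D_1f(w)$ or $-\frac12D_2f(w)$ if $w$ is the midpoint of a side. If $w$ is the center, it is

$$-\tfrac12D_2f(w)-\tfrac14D_1f\big(w+(0,2^i)\big)-\tfrac14D_1f\big(w-(0,2^i)\big).$$

It therefore suffices to bound the sum of the absolute second differences inside the closure of $c$.

On that closure, the Hessian of $\|x-q\|$ is at most $2^{-h}I$ for every $q\in Q$. Let $o$ be the center of $c$. Then

$$g(x)=f(x)-\|x-o\|^2/2^{h+1}$$

is a minimum of concave functions, so it is concave. It is also 2-Lipschitz there.

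Along one grid line, the second differences of $g$ are nonpositive and telescope. Their absolute values thus sum to at most $4\cdot2^i$. The quadratic term adds $2^{2i-h}$ at each of fewer than $2^{h-i}$ positions. So each line contributes at most $5\cdot2^i$, and there are $O(2^{h-i})$ lines. □

**Theorem 4.4.2.** *For all $k\ge1$, $0<\epsilon\le1/2$ and $0\le\delta\le1/3$, a linear sketch solves planar Median Cost Evaluation in $\tilde O(S(k,\epsilon,\delta))$ bits. Updates take time polynomial in this bound, while initialization and queries use exhaustive search. In particular, a deterministic sketch of $\tilde O(k\epsilon^{-4/3})$ bits answers every query on every stream.*

*Proof.* **Marking.** At each level $h$, apply Lemma 2.2.1(a) with $s=9k$ to the vector of counts $n(c)$. Since the far cells have total count at most $W/2^h$, this gives an $O(k)$-sparse approximation with Euclidean error $O(W/(2^h\sqrt k))$.

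At query time, *mark* the near cells, the cells in the supports of these approximations, and all their ancestors. The root is marked. A *leaf* is an unmarked child of a marked cell, so leaves are far and pairwise disjoint. Fix $K=\Theta(kH)$ large enough to bound both the number of marked cells and the number of leaves at any level.

The approximations vanish on unmarked cells. Summing over the unmarked cells of level $h$, we get

$$\sum n(c)\le W/2^h,\qquad\sum n(c)^2=O\big(W^2/(4^hk)\big).$$

So if the blocks are the level-$h$ cells and the marked ones are excluded, the mass conditions in (4.1) hold with $M=O(\sqrt H\,W/2^h)$.

**Splitting one level.** Let $R=2^\rho$ be a parameter, and put $r=R^2$ and $m=KR^2$. Fix $i<H$ and let $j=\min\{i+\rho,H\}$. Every level-$i$ cell lies either in a marked cell of level $j$ or in a unique leaf of level $h\ge i+\rho$. We split $\langle a^{(i)},y^{(i)}\rangle$ accordingly.

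*Leaves of level $h\ge i+\rho$.* Keep a sketch of $y^{(i)}$ from Theorem 4.3.1, with the level-$h$ cells as blocks. Exclude the marked cells and query the leaves. By Lemma 4.4.1 we may take $A=O(2^{(h+i)/2})$. Hence

$$AM=O\big(\sqrt H\,W2^{(i-h)/2}\big)=O\big(\sqrt H\,WR^{-1/2}\big).$$

Part (a) of that theorem gives error $O(\sqrt H\,WR^{-3/2})$. Part (b) gives error $O(W\sqrt{\mu/k}\,R^{-5/2})$.

*Marked cells of level $j$.* Let $\xi$ be the restriction of $a^{(i)}$ to these cells. Their union is tiled by leaves of levels $i,\dots,j-1$ and by marked cells of level $i$. The bound $2^{i+1}$ on a single coefficient holds in every cell. Together with Lemma 4.4.1, this gives

$$\|\xi\|^2=O\Big(K\sum_{h=i}^j2^{h+i}\Big)=O(KR\,4^i).$$

These cells contain at most $4m$ coordinates of $y^{(i)}$. The remaining mass is at most $W/(2^iR)$, and it is zero if $j=H$. Thus

$$\operatorname{tail}_1(y^{(i)},4m)\le\frac W{2^iR},\qquad\operatorname{tail}_2(y^{(i)},8m)\le\frac W{2^iR\sqrt m}.$$

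Lemma 2.2.1(a) with $s=4m$, followed by Cauchy–Schwarz, estimates $\langle\xi,y^{(i)}\rangle$ within $O(WR^{-3/2})$. Lemma 2.2.1(b) with $s=8m$ estimates it within $O(W\sqrt{\mu/k}\,R^{-5/2})$.

**Parameters.** There are $O(H^2)$ sketches, each of $\tilde O(kR^2)$ bits.

The deterministic estimates have total error $O(H^{5/2}WR^{-3/2})$. A choice $R=\tilde O(\epsilon^{-2/3})$ makes this at most $\epsilon W/2$, with space $\tilde O(k\epsilon^{-4/3})$.

If $\lambda<k\epsilon^{-4/3}$, use the randomized estimates instead. Take $\mu=\lambda+O(\log(2H))$, so that all of them succeed with probability at least $1-\delta$. The marking is deterministic, so the query vectors are independent of the random bits. Let $R$ be the least power of two with

$$R\ge C\max\big\{1,\ (H^4\mu/(k\epsilon^2))^{1/5}\big\},$$

where $C$ is a large constant. The total error is $O(H^2W\sqrt{\mu/k}\,R^{-5/2})\le\epsilon W/2$, and the space is $\tilde O(k+k^{3/5}\lambda^{2/5}\epsilon^{-4/5})$. The requirement $\mu\le m$ holds because $\mu=O(Hk\epsilon^{-4/3})$ and $m\ge C^2H(k\epsilon^{-4/3})^{3/5}\mu^{2/5}$.

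**Precision.** The entries of $a^{(i)}$ are computed from $Q$ when needed and are never stored together. Rounding the coefficients in (4.3) to $O(L)$ bits changes the sum by at most $\epsilon/10$ and preserves the norm bounds up to constants. Since $W=0$ or $W\ge1$, it suffices to report 0 whenever the estimate is below $1/4$. □

The deterministic sketch remains correct when updates and queries depend on its earlier answers. Enumerating all $Q$ therefore finds a $(1+O(\epsilon))$-approximately optimal set of $k$ grid centers, at any time, in the same space.

## 4.5 Fast Updates and Queries

**Theorem 4.5.1.** *For $0<\delta\le1/3$, planar Median Cost Evaluation can be solved with $\tilde O(\lambda(k+k^{3/5}\epsilon^{-4/5}))$ bits, update time $\tilde O(\lambda)$ and query time $\tilde O(\lambda k/\epsilon)$.*

*Proof.* It suffices to treat $\delta=1/3$ and take the median of $O(\lambda)$ copies.

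Follow the preceding construction with three changes, using independent random bits for each sketch. Mark cells using Lemma 2.2.1(c) with $s=18k$, which gives the same error bound by (2.2). Handle the leaves by Theorem 4.3.1(c). Handle the marked cells by Lemma 2.2.1(c) with $s=8m$.

Conditional on an event of high probability, each of the $O(H^2)$ estimates is unbiased with standard deviation $O(Wk^{-1/2}R^{-5/2})$. By Chebyshev's inequality, the earlier choice of $R$ with $\mu=1$ suffices. The space and update bounds follow.

For the query time we sparsify the coefficients. Put $\theta=\epsilon/(10H)$. In each queried leaf of level $h$, discard the entries of $a^{(i)}$ of magnitude at most $\theta2^h$. Every point in that leaf costs at least $2^h$. So this changes each inner product in (4.3) by at most $\theta W$, and their sum by at most $\epsilon W/10$. By Lemma 4.4.1, only $O(1/\theta)$ entries survive in a leaf. We list them as follows.

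- If $2^{h-i}\ge2/\theta$, no entry survives.
- If $4^{h-i}\le2/\theta$, inspect all entries.
- Otherwise $2^{2i-h}<\theta2^h/2$. Each surviving entry is then adjacent to a second difference of $g$ of magnitude more than $\theta2^h/2$. On a grid line these differences have one sign, and their sum over an interval is determined by four values of $g$. Recursively halving the intervals whose sums exceed the threshold takes $\tilde O(1+2^{i-h}/\theta)$ evaluations per line. There are $O(2^{h-i})=O(1/\theta)$ lines, so the total is $\tilde O(1/\theta)$.

After $\tilde O(k)$ preprocessing, point location in the Voronoi diagram of $Q$ evaluates $f$ in time $\tilde O(1)$. The query time is therefore $\tilde O(m+K/\theta)=\tilde O(k/\epsilon)$. □

# Chapter 5. Lower Bounds

## 5.1 Overview

**Theorem 5.1.1.** *There is a constant $C$ with the following property. Let $k\ge2$, $0<\epsilon\le1/2$, $0\le\delta\le1/3$ and $\Delta,N\ge(k/\epsilon)^C$. Every one-pass algorithm for Median Cost Evaluation on multisets uses*

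$$\Omega\big(S(k,\epsilon,\delta)/\log^4(k/\epsilon)\big)$$

*bits. If $\lambda\le k$, this holds even for streams that only insert distinct points.*

The algorithm need not be linear, and its random bits are not charged to its space. We show that a small memory leaves the input uncertain in most directions. A random Voronoi edge then turns this into uncertainty about the cost.

## 5.2 Sites and Queries

Let $\kappa=\lfloor k/2\rfloor$, let $s$ be an integer larger than a suitable constant, and put $n=\kappa s^2$. The instance consists of $\kappa$ copies of one configuration. They are spaced $100s$ apart horizontally and translated into the grid.

In one copy, the *sites* are the points $v\in\{0,4,\dots,4s-4\}^2$. With $e=(1,0)$, site $v$ has an *outer pair* $\{v,v+3e\}$ and an *inner pair* $\{v+e,v+2e\}$. The random query $Q$ places two centers in the copy:

$$(\alpha-12s,\ \beta)\quad\text{and}\quad(\alpha+12s,\ -\beta).$$

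Here $\alpha\in\{-s,\dots,4s\}$ and $\beta\in\{1,\dots,s\}$ are uniform, and all choices in all copies are independent.

From any point of $[0,4s]^2$, each of the two centers has horizontal distance between $7s$ and $17s$ and vertical distance at most $5s$. So every input point is served within its own copy, at cost at most $18s$. Define $F\in\mathbb R^n$ by

$$F_v=f(v)-f(v+e)-f(v+2e)+f(v+3e),$$

and let $\Gamma$ be the covariance matrix of $F$.

**Lemma 5.2.1.** *We always have $\|F\|_\infty\le2$ and $\|F\|^2\le5\kappa s$. There is a constant $c_1>0$ such that, if $\Sigma\succeq0$ has at most $c_1n/\log n$ eigenvalues below $\tau$, then*

$$\operatorname{tr}(\Gamma\Sigma)\ge\tau\kappa s/12\qquad\text{and}\qquad\Pr_Q\big[F^T\Sigma F\ge\tau\kappa s/24\big]\ge1/120 .$$

*Proof.* At height $x_2$, the bisector of the two centers has abscissa $\chi(x_2)=\alpha+\beta x_2/(12s)$. Call $v$ *crossed* if $v_1<\chi(v_2)<v_1+3$.

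Since $f$ is 1-Lipschitz, $|F_v|\le2$. If $v$ is not crossed, then $F_v$ is a sum of two second differences of a single distance function, so $|F_v|\le2/(7s)$. Each row has at most one crossed site. Hence each copy contributes at most $5s$ to $\|F\|^2$.

Along a row, $f$ has slope at least $1/2$ to the left of the bisector and at most $-1/2$ to its right. Thus $F_v\le-1$ whenever $\chi(v_2)\in[v_1+1,v_1+2]$. For each $\beta$, at least one value of $\alpha$ has this property, and at most three values make $v$ crossed. Therefore $\mathbb E|F_v|=O(1/s)$ and

$$1/(6s)\le\Gamma_{vv}=O(1/s).$$

Suppose distinct sites $v,w$ of one copy are both crossed. Then $v_2\ne w_2$ and

$$|\beta(v_2-w_2)/(12s)-(v_1-w_1)|<3 .$$

This forces $\|v-w\|=O(|v_2-w_2|)$ and leaves $O(s/\|v-w\|)$ values of $\beta$. Each allows at most three values of $\alpha$. So both sites are crossed with probability $O(1/(s\|v-w\|))$. All other contributions to the covariance are $O(1/s^2)$, which gives $|\Gamma_{vw}|=O(1/(s\|v-w\|))$.

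Different copies are independent. Summing over the planar lattice, we obtain

$$\operatorname{tr}\Gamma\ge\kappa s/6,\qquad\|\Gamma\|_F^2=O(n\log s/s^2).$$

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue below $\tau$. For small $c_1$,

$$\operatorname{tr}(\Gamma\Pi)\le\sqrt{\operatorname{rank}\Pi}\,\|\Gamma\|_F\le\kappa s/12 .$$

Since $\Sigma\succeq\tau(I-\Pi)$, the trace bound follows. The variable $F^T(I-\Pi)F$ lies in $[0,5\kappa s]$ and has mean at least $\kappa s/12$. So it is at least $\kappa s/24$ with probability at least $1/120$. □

## 5.3 Two Probability Tools

**Lemma 5.3.1.** *Let $X$ be uniform on a subset of $\{\pm1\}^n$ of density at least $2^{-\ell}$. For an absolute constant $C_1$, every orthogonal projection $\Pi$ of rank $p\ge C_1(\ell+1)$ satisfies $\operatorname{tr}(\Pi\operatorname{Cov}X)\ge p/8$.*

*Proof.* Let $Y$ be uniform on the whole cube. The small-ball inequality of Rudelson and Vershynin [14] states that

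$$\Pr\big[\|\Pi Y-z\|<\sqrt p/2\big]\le2e^{-\Omega(p)}\quad\text{for every }z.$$

For $X$ this probability is larger by a factor of at most $2^\ell$, so it is at most $1/2$. Take $z=\Pi\,\mathbb EX$. □

**Lemma 5.3.2.** *Let $Z$ be a sum of $J$ independent variables, each bounded by $w$ in absolute value, and let $\sigma^2=\operatorname{Var}Z\ge1$. Let $\mu$ be a positive integer such that $\mu=1$ or $\sigma^2\ge2\mu w^2$. Then, for some $x$, each of the events*

$$Z\le x\qquad\text{and}\qquad Z\ge x+\sigma\sqrt{\mu/2}$$

*has probability at least $(32\mu J^2w^2)^{-\mu}$.*

*Proof.* Put $\sigma_0^2=\sigma^2/(2\mu)$. Divide the summands into $\mu$ groups, each of variance at least $\sigma_0^2$. For $\mu>1$, close a group as soon as its variance reaches $\sigma_0^2$. Its variance is then below $2\sigma_0^2$, so at least $\mu$ groups are closed. Merge the surplus into the last one.

Let $Y$ be the sum of one group, and put $\gamma=\sigma_0^2/(16J^2w^2)$. Choose quantiles $y\le y'$ with

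$$\Pr[Y<y]\le\gamma\le\Pr[Y\le y],\qquad\Pr[Y>y']\le\gamma\le\Pr[Y\ge y'].$$

The second moment about $(y+y')/2$ gives $\sigma_0^2\le(y'-y)^2/4+8\gamma J^2w^2$. Hence $y'-y\ge\sigma_0$.

Now require all groups to be at or below their lower quantiles, or all to be at or above their upper quantiles. Each event has probability at least $\gamma^\mu$, and the gap between them is at least $\mu\sigma_0=\sigma\sqrt{\mu/2}$. □

## 5.4 Proof of Theorem 5.1.1

**The term $k$.** Insert a subset of $k+1$ fixed points, and let $Q$ consist of all the fixed points except $p$. The cost is zero exactly when $p$ is absent. This solves the one-way Index problem on $k+1$ bits with error at most $1/3$, which requires $\Omega(k)$ bits [23].

**Parameters.** For a small constant $c_0$, set

$$s=\Big\lfloor\frac{c_0}{\log(k/\epsilon)}\min\big\{(\lambda/(\kappa\epsilon^2))^{1/5},\ \epsilon^{-2/3}\big\}\Big\rfloor.\tag{5.1}$$

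If $s$ is bounded by a constant, then $S=O(k\log^2(k/\epsilon))$ and we are done. Otherwise $n=\kappa s^2=\Omega(S/\log^2(k/\epsilon))$ and $\log n=O(\log(k/\epsilon))$. It therefore suffices to prove a lower bound of $\Omega(n/\log^2n)$.

Suppose that an algorithm uses less than a sufficiently small constant times $n/\log^2n$ bits. The median of $j$ copies fails with probability at most $(4\delta(1-\delta))^{j/2}\le\delta^{\Omega(j)}$. Taking $j=O(\log n)$, we obtain an algorithm with

$$\text{failure probability at most }n^{-C_2\lambda}\quad\text{and memory }\ \ell\le c_2n/\log n.\tag{5.2}$$

Here $C_2$ is as large and $c_2$ as small as we need. If $\delta=0$, the failure probability is still zero.

We describe input distributions on which *every* fixing of the random bits errs with probability more than $n^{-C_2\lambda}$. Averaging over the random bits then contradicts (5.2).

### 5.4.1 Streams with deletions

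Let $\mu=\min\{\lceil\lambda\rceil,n\}$ and $T=2n^4$. In both cases of this minimum, (5.1) gives

$$\epsilon^2\kappa s^5\log n\le c_3\mu,\tag{5.3}$$

where $c_3\to0$ as $c_0\to0$.

**The stream.** Draw $X_1,\dots,X_T$ independently and uniformly from $\{\pm1\}^n$, and put $X=\sum_tX_t$. In round $t$, insert the outer pair of site $v$ if $X_t(v)=1$, and its inner pair otherwise.

Next, let $b$ be a vector with even entries in $[0,T]$, to be chosen below. Delete $(T-b(v))/2$ copies of each of the four points of each site $v$. The stream is legal if $|X(v)|\le b(v)$ for all $v$, and we count errors only on legal streams.

The final multiplicities are $(b(v)\pm X(v))/2$. Hence, for some function $\varphi$,

$$C(Q,P)=\varphi(b,Q)+\tfrac12\langle F,X\rangle,\qquad C(Q,P)\le36s\|b\|_1.\tag{5.4}$$

The stream has length $O(n^5)$, and the grid has side $O(ks)$. Both are polynomial in $k/\epsilon$.

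**Choosing $b$.** Let $B$ be an even integer with $40T\ln n\le B^2\le50T\ln n$. Call $X$ *typical* if $\|X\|_1\le nB$ and fewer than $\mu$ of its entries exceed $B$ in magnitude. Apply Hoeffding's inequality, with a union bound over sign patterns for the first condition and over sets of $\mu$ coordinates for the second. This gives

$$\Pr[X\text{ is not typical}]\le(2n^{-20})^n+(2n^{-19})^\mu\le n^{-18\mu}.$$

For typical $X$, define $b_X(v)=\max\{B,|X(v)|\}$. There are at most $n^{6\mu}$ such vectors. Let $\mathcal B$ consist of the coordinatewise maxima of two of them. Then $|\mathcal B|\le n^{12\mu}$, and every member has $\ell_1$ norm at most $4nB$. Choose $b$ uniformly from $\mathcal B$, independently of the rounds and of $Q$.

**What the memory retains.** Fix the algorithm's random bits, and let $\pi$ be the sequence of its states at the ends of the rounds. Given $\pi$, the vectors $X_t$ are independent. Each is uniform on the set of inputs that lead from the state before round $t$ to the state after it.

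There are at most $2^\ell$ states. So in each round, this set has density below $2^{-\ell}/(4T)$ with probability at most $1/(4T)$. By a union bound and Markov's inequality, with probability at least $1/2$ over $\pi$ both of the following hold:

- all $T$ sets have density at least $2^{-\ell}/(4T)$;
- $\Pr[X\text{ is not typical}\mid\pi]\le n^{-13\mu}$.

Fix such a $\pi$, and let $\Sigma=\operatorname{Cov}(X\mid\pi)=\sum_t\operatorname{Cov}(X_t\mid\pi)$. Put $p=\lceil C_1(\ell+\log_2(4T)+1)\rceil$, which is at most $c_1n/\log n$. Apply Lemma 5.3.1 to every round, with $\Pi$ projecting onto the $p$ lowest eigenvectors of $\Sigma$. It gives $\operatorname{tr}(\Pi\Sigma)\ge Tp/8$, so fewer than $p$ eigenvalues of $\Sigma$ are below $T/8$.

By Lemma 5.2.1, with probability at least $1/120$ over $Q$,

$$\sigma^2:=\operatorname{Var}(\langle F,X\rangle\mid\pi,Q)\ge T\kappa s/192 .$$

**Inputs that receive the same answer.** Fix such a $Q$. Apply Lemma 5.3.2 to the summands $\langle F,X_t\rangle$, with $J=T$ and $w=2n$. It yields two events, each of conditional probability at least $n^{-12\mu}$, on which the values of $\langle F,X\rangle$ are separated by $\sigma\sqrt{\mu/2}$.

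Restrict each event to typical $X$, and then to its most likely value of $b_X$. Each restricted event has conditional probability at least $\frac12n^{-18\mu}$. With probability at least $n^{-12\mu}$, the vector $b$ equals the coordinatewise maximum of these two values.

In that case, all streams in both events are legal. They all receive the same answer, since the answer is determined by $\pi$, $b$ and $Q$. By (5.4), costs from different events differ by $\Omega(\sqrt{T\kappa s\mu})$. The permitted error on any of these streams is at most

$$144\,\epsilon snB=O\big(\epsilon\kappa s^3\sqrt{T\log n}\big).$$

By (5.3), the difference exceeds twice the permitted error. So the answer is wrong throughout at least one of the two events.

The probability of a wrong answer on a legal stream is therefore at least

$$\tfrac12\cdot\tfrac1{120}\cdot n^{-12\mu}\cdot\tfrac12n^{-18\mu}\ge n^{-31\mu}.$$

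Since $\mu\le2\lambda$, this contradicts (5.2).

### 5.4.2 Insertions of distinct points

Now assume $\lambda\le k$. Use a single round with input $X$, and no deletions. Then $P$ consists of $2n$ distinct points, and (5.4) holds with $b=(1,\dots,1)$.

Fix the random bits. Draw $X'$ uniformly among the inputs that lead to the same state as $X$, and put $D=X-X'$. The vector $X'$ is also uniform on the cube.

With probability at least $3/4$, the set of inputs leading to that state has density at least $2^{-\ell-2}$. Lemmas 5.3.1 and 5.2.1 then give

$$\mathbb E[D^T\Gamma D]=2\,\mathbb E\operatorname{tr}\big(\Gamma\operatorname{Cov}(X\mid\text{state})\big)\ge\kappa s/64 .$$

We always have $D^T\Gamma D\le20n\kappa s$. Hence $D^T\Gamma D\ge\kappa s/128$ with probability $\Omega(1/n)$.

Each copy has $O(s^2)$ possible pairs of centers, and its part of $F$ has squared norm at most $5s$. Apply Hoeffding's inequality to $X$ and to $X'$, with a union bound. Except with probability $n^{-3}$, every copy contributes at most $w=O(\sqrt{s\log n})$ in absolute value to $\langle F,D\rangle$, for every query. So this property and the preceding one hold together with probability at least $n^{-2}$.

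Fix such a pair $X,X'$. Over the random query, $\langle F,D\rangle$ is a sum of $\kappa$ independent terms bounded by $w$, and its variance is $D^T\Gamma D\ge\kappa s/128$. Take $\mu=\max\{1,\lfloor c_4\lambda/\log n\rfloor\}$. Since $\lambda\le3\kappa$, Lemma 5.3.2 applies when the constant $c_4$ is small. One of its two events gives

$$|\langle F,D\rangle|=\Omega(\sqrt{\kappa s\mu})\quad\text{with probability }n^{-O(\mu)}.$$

We have $\mu=\Omega(\lambda/\log n)$. By (5.1) with small $c_0$, the two costs then differ by more than $72\epsilon sn$, which is twice the largest permitted error. The algorithm gives both inputs the same answer, so it errs on one of them.

Both $(X,Q)$ and $(X',Q)$ follow the input distribution. The failure probability is therefore at least $n^{-O(\lambda)}$, with an absolute implied constant. This contradicts (5.2) for large $C_2$. □

# Chapter 6. Conclusion and Future Work

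For $k\ge2$ and sufficiently large grids and streams, planar Median Cost Evaluation on multisets has space complexity $S(k,\epsilon,\delta)$, up to polylogarithmic factors. Beyond the additive term $k$, the space grows as the $2/5$ power of $\ln(1/\delta)$ until it reaches the deterministic bound $k\epsilon^{-4/3}$.

Several questions remain. Our fast algorithm matches the lower bound only when $\lambda$ is polylogarithmic, and we do not know an efficient decoder for the deterministic sketch. For $\lambda>k$, we have not shown that the lower bound persists when points must be distinct at all times. The lower bound also does not cover $k=1$, because it needs a Voronoi edge. Finally, we have not determined the exact logarithmic factors or the dependence on $\delta$ in higher dimensions.
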